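# STE as Tracking: A Short Proof of the RoSTE Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized language models are commonly fine-tuned with the straight-through estimator (STE). The main theorem behind the RoSTE algorithm (Wei et al., 2025) shows that, on an overparameterized least squares problem, the prediction error of STE decays geometrically up to a discounted sum of weight quantization errors. We give a shorter proof. An STE step moves the quantized weights by an ordinary SGD step plus the change in quantization error. The SGD step is a mean-square contraction, and one use of Young's inequality accounts for the change in error. The assumptions, step size and rate are those of the original theorem, and the constant $6+2\mu^{-1}$ becomes $2+\mu^{-1}$.

## 1. Introduction

Low-bit weights and activations make large language models cheaper to serve, but rounding has no useful derivative. Quantization-aware training therefore keeps full-precision latent weights and updates them with gradients evaluated at the quantized weights (Bengio et al., 2013; Courbariaux et al., 2015). RoSTE (Wei et al., 2025) combines this rule with rotations chosen to reduce the quantization error. The design is justified by Theorem 4.3 of that paper, which bounds the loss of the last quantized iterate by the quantization errors along the trajectory.

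The original proof expands the loss around the previous quantized iterate. The increment in that expansion mixes a stochastic gradient with two quantization errors. These must be separated once in the quadratic term and again in the cross term, and the two estimates are then recombined.

This note separates the gradient from the errors by an identity, before anything is squared. Our contributions are as follows:

- We prove the theorem at full strength from **one identity, the contraction of unquantized SGD, and Young's inequality**. Neither of the two mixed estimates is needed, and no outside result is invoked.
- As a by-product, we apply the same contraction to the latent weights. For quantization errors bounded by $\varepsilon$, this lowers the limiting bound from $\mathcal O(\varepsilon/\mu^2)$ to $\mathcal O(\varepsilon/\mu)$. The main proof does not use this result.

### 1.1. Related Works

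The only earlier proof of the theorem that we know is in Wei et al. (2025, Appendix A). We keep its Gram-norm expression for the loss and its plan of iterating a one-step bound. Other analyses of STE reach different conclusions. Li et al. (2017) study the latent weights, and Eamaz (2027) bounds the time-averaged loss of the quantized weights. Counathe et al. (2026) bound the last quantized iterate for smooth Polyak–Łojasiewicz objectives, with a condition number multiplying the initial error.

The tools we use are standard and come from three lines of work:

1. **Interpolation.** Mean-square contraction of SGD on consistent problems appears in Strohmer & Vershynin (2009) and Ma et al. (2018). Needell (2010) treats perturbed labels.
2. **Error feedback.** Lin et al. (2020) view a gradient computed at compressed weights and applied to dense weights as error feedback. Our identity is the same bookkeeping.
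3. **Inexact iterations and tracking.** A contraction followed by an additive disturbance is the usual way to analyze inexact SGD (Loizou & Richtárik, 2019) and SGD with a drifting minimizer (Vlaski et al., 2020; Cutler et al., 2021).

Our contribution is to recognize the RoSTE theorem, constants included, as an instance of the third argument.

## 2. Preliminary

We write $\langle\cdot\,|\,\cdot\rangle$ for the Euclidean inner product and $\|\mathbf a\|_{\mathbf G}^2=\mathbf a^\top\mathbf G\mathbf a$ for $\mathbf G\succeq 0$. Expanding $\|\theta^{1/2}\mathbf a-\theta^{-1/2}\mathbf b\|_{\mathbf G}^2\ge0$ gives Young's inequality,

$$
\|\mathbf a+\mathbf b\|_{\mathbf G}^2\le(1+\theta)\|\mathbf a\|_{\mathbf G}^2+(1+\theta^{-1})\|\mathbf b\|_{\mathbf G}^2,\qquad\theta>0. \tag{1}
$$

### 2.1. Quantized Linear Model

Fix an orthogonal matrix $\mathbf R$ and quantizers $Q_x,Q_w:\mathbb R^d\to\mathbb R^d$, which may be arbitrary measurable maps. A random sample $(\mathbf x_\xi,y_\xi)$ has the feature vector $\mathbf z_\xi=Q_x(\mathbf R\mathbf x_\xi)$. The loss and the Gram matrix are

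$$
\widehat{\mathcal L}(\mathbf w)=\tfrac12\,\mathbb E_\xi\Big[\big(\langle\mathbf z_\xi\,|\,Q_w(\mathbf R\mathbf w)\rangle-y_\xi\big)^2\Big],\qquad \mathbf G=\mathbb E[\mathbf z_\xi\mathbf z_\xi^\top].
$$

### 2.2. Straight-Through Estimator (STE)

Starting from a fixed $\mathbf w^0$, STE draws independent copies $(\mathbf z_t,y_t)$ of $(\mathbf z_\xi,y_\xi)$ and sets

$$
\mathbf w^{t+1}=\mathbf w^t-\eta\big(\langle\mathbf z_t\,|\,Q_w(\mathbf R\mathbf w^t)\rangle-y_t\big)\mathbf R^\top\mathbf z_t. \tag{2}
$$

The expected loss, the weight quantization error and its mean square are denoted by

$$
L_t=\mathbb E[\widehat{\mathcal L}(\mathbf w^t)],\qquad \mathbf e^t=Q_w(\mathbf R\mathbf w^t)-\mathbf R\mathbf w^t,\qquad \varepsilon_t=\mathbb E\|\mathbf e^t\|_{\mathbf G}^2 .
$$

## 3. Theoretical Insights from Tracking

We work under the two hypotheses of Wei et al. (2025).

**Assumption 3.1 (Gram Matrix).** For some $\lambda_{\min},\rho>0$, we have $\mathbf G^2\succeq\lambda_{\min}\mathbf G$, and the sampled features satisfy $\|\mathbf z_t\|_{\mathbf G}^2\le\rho$ almost surely.

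**Assumption 3.2 (Interpolation).** Some $\mathbf w^\star_{\mathbf R}\in\mathbb R^d$ satisfies $y_\xi=\langle\mathbf z_\xi\,|\,\mathbf w^\star_{\mathbf R}\rangle$ for every $\xi$.

The matrix $\mathbf G$ may be singular. We take $\mathbf G\ne0$, since otherwise every $L_t$ and $\varepsilon_t$ vanishes and there is nothing to prove.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and set $\eta=\lambda_{\min}/(6\rho)$ and $\mu=\lambda_{\min}^2/(12\rho)$. For every $t\ge0$, the iterates (2) satisfy*

$$
L_{t+1}\le(1-\mu)^{t+1}L_0+(2+\mu^{-1})\sum_{s=0}^{t+1}(1-\mu)^{t-s}\,\varepsilon_s. \tag{3}
$$

Appendix A contains the complete proof. Theorem 4.3 of Wei et al. (2025) is (3) with the larger constant $6+2\mu^{-1}$. Their appendix works with the loss without its factor $\frac12$. Doubling (3) covers that convention too, with the constant $4+2\mu^{-1}$.

The idea is that $\mathbf R\mathbf w^t$ runs plain SGD on a noiseless regression problem whose solution at time $t$ is $\mathbf w^\star_{\mathbf R}-\mathbf e^t$. The loss of the quantized model is exactly half the squared $\mathbf G$-distance to this moving target. Each step shrinks that distance in mean square, and then the target moves by $\mathbf e^t-\mathbf e^{t+1}$.

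**A Smaller Error Floor.** If $\varepsilon_s\le\varepsilon$ for all $s$, then (3) gives a limiting loss of $\mathcal O(\varepsilon/\mu^2)$. We can do better by keeping the target fixed and treating the quantization error as a perturbation of the labels.

**Proposition 3.4.** *In the setting of Theorem 3.3, for every $t\ge0$,*

$$
L_{t+1}\le(1-2\mu)^{t+1}(4L_0+2\varepsilon_0)+\varepsilon_{t+1}+\frac12\sum_{s=0}^{t}(1-2\mu)^{t-s}\varepsilon_s .
$$

*In particular, if $\varepsilon_s\le\varepsilon$ for all $s$, then $\limsup_t L_t\le\big(1+\frac1{4\mu}\big)\varepsilon$.*

This is proved in Appendix B.

*Remark 3.5.* The proof of Theorem 3.3 also shows that only *changes* in the quantization error contribute to the bound; see (6). A constant error, however large, is absorbed by the latent weights.

## 4. Conclusion

The RoSTE convergence theorem is a tracking bound for ordinary SGD. With this view, the stochastic part of the proof is a single computation that does not involve the weight quantizer, and the quantization error enters once, as an additive term.

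## A. Proof of Theorem 3.3

*Proof.* Let $\mathbf v^t=Q_w(\mathbf R\mathbf w^t)-\mathbf w^\star_{\mathbf R}$. By interpolation, $L_t=\frac12\mathbb E\|\mathbf v^t\|_{\mathbf G}^2$, and (2) reads $\mathbf R\mathbf w^{t+1}=\mathbf R\mathbf w^t-\eta\,\mathbf z_t\mathbf z_t^\top\mathbf v^t$. Hence

$$
\mathbf v^{t+1}=(\mathbf I-\eta\,\mathbf z_t\mathbf z_t^\top)\mathbf v^t+(\mathbf e^{t+1}-\mathbf e^t). \tag{4}
$$

Since $\eta\lambda_{\min}=2\mu$ and $\eta^2\rho=\mu/3$, Assumption 3.1 gives, for every fixed $\mathbf v$,

$$
\mathbb E\|(\mathbf I-\eta\,\mathbf z_t\mathbf z_t^\top)\mathbf v\|_{\mathbf G}^2
=\|\mathbf v\|_{\mathbf G}^2-2\eta\underbrace{\mathbf v^\top\mathbf G^2\mathbf v}_{\ge\,\lambda_{\min}\|\mathbf v\|_{\mathbf G}^2}+\eta^2\underbrace{\mathbb E\big[\|\mathbf z_t\|_{\mathbf G}^2\langle\mathbf z_t\,|\,\mathbf v\rangle^2\big]}_{\le\,\rho\|\mathbf v\|_{\mathbf G}^2}
\le(1-3\mu)\|\mathbf v\|_{\mathbf G}^2. \tag{5}
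$$

In particular $\mu\le1/3$, because $\mathbf G\neq0$.

Apply (1) to (4) with $\theta=2\mu$. As $\mathbf z_t$ is independent of $\mathbf v^t$, we may use (5) conditionally on $\mathbf v^t$. Since $(1+2\mu)(1-3\mu)\le1-\mu$, we obtain

$$
L_{t+1}\le(1-\mu)L_t+\frac{2+\mu^{-1}}4\,\mathbb E\|\mathbf e^{t+1}-\mathbf e^t\|_{\mathbf G}^2. \tag{6}
$$

The last expectation is at most $2(\varepsilon_t+\varepsilon_{t+1})$, so iterating (6) yields

$$
L_{t+1}\le(1-\mu)^{t+1}L_0+\frac{2+\mu^{-1}}2\sum_{s=0}^{t}(1-\mu)^{t-s}(\varepsilon_s+\varepsilon_{s+1}).
$$

Each $\varepsilon_s$ with $0\le s\le t+1$ occurs in the sum at most twice, each time with weight at most $(1-\mu)^{t-s}$. This proves (3). $\square$

## B. Proof of Proposition 3.4

*Proof.* Let $\mathbf u^t=\mathbf v^t-\mathbf e^t$. Then (4) becomes

$$
\mathbf u^{t+1}=(\mathbf I-\eta\,\mathbf z_t\mathbf z_t^\top)\mathbf u^t-\eta\,\mathbf z_t\mathbf z_t^\top\mathbf e^t ,
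$$

where $\mathbf z_t$ is independent of $(\mathbf u^t,\mathbf e^t)$. By the second braced estimate in (5), the last term has mean squared $\mathbf G$-norm at most $\eta^2\rho\,\varepsilon_t=\mu\varepsilon_t/3$. Using (1) with $\theta=\mu$, then (5) and $\mu\le1/3$, we get

$$
\mathbb E\|\mathbf u^{t+1}\|_{\mathbf G}^2\le(1+\mu)(1-3\mu)\,\mathbb E\|\mathbf u^t\|_{\mathbf G}^2+\frac{1+\mu}3\,\varepsilon_t\le(1-2\mu)\,\mathbb E\|\mathbf u^t\|_{\mathbf G}^2+\frac{\varepsilon_t}2 .
$$

By (1) with $\theta=1$, we also have $\|\mathbf u^0\|_{\mathbf G}^2\le4L_0+2\varepsilon_0$ and $L_{t+1}\le\mathbb E\|\mathbf u^{t+1}\|_{\mathbf G}^2+\varepsilon_{t+1}$. Iterating the recursion and inserting these two bounds gives the first claim. Summing the geometric series gives the second. $\square$
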